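\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}

\begin{document}

\title{\Large\bf Exact minimax classification of high-dimensional data with fixed sample sizes under stationary non-normal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest misclassification probability that can be guaranteed for two populations is determined when the sample sizes are fixed, at least two each, and the dimension $p$ tends to infinity. The mean vectors are arbitrary, with squared distance at least $\rho\sqrt p$. The noise in each population is a stationary sequence satisfying a classical moment and mixing condition, and it need not have a density. For a common noise law, the minimax value of the larger of the two error probabilities converges to $\Phi(-\rho/(2\sqrt V))$, where $V$ is the value of a convex variance minimization problem. For different noise laws it converges to zero. If the sample sizes are equal, one data-driven modification of the $U$-classifier attains this limit for every such pair of laws and every $\rho$. If they are unequal, no classifier does. For equal sizes and a common law, the $U$-classifier itself is never minimax, and, given twice as many moments, the centroid rule is minimax exactly when the noise is Gaussian. If the coordinates are also independent with four moments, variance $\gamma(0)$ and Fisher information $I$, the efficiency of the $U$-classifier tends to $\{\gamma(0)I\}^{-2}$ as the sample size grows.
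\end{abstract}

\section{Introduction}\label{sec:intro}

The best attainable error rate is derived for classification between two high-dimensional populations from which only a few observations are available. Let
\[
{\bf x}_{ik}=\mu_i+{\bf z}_{ik}\in\R^p,\qquad k=1,\ldots,n_i,\quad i=1,2,
\]
be independent observations from populations $\pi_1$ and $\pi_2$, where the noise ${\bf z}_{ik}$ has law $\mathcal F_i$. A further independent observation ${\bf x}_0$ is to be classified, and $\pi(i|j)$ is the probability of assigning it to $\pi_i$ when it comes from $\pi_j$. The sizes $n_1,n_2\ge2$ are fixed and $p\to\infty$. For a classifier $A$ and $\rho>0$, put
\[
\epsilon_p(A,\rho)=\sup_{\|\mu_1-\mu_2\|^2\ge\rho\sqrt p}\max\{\pi(2|1),\pi(1|2)\},\qquad
\epsilon_p^*(\rho)=\inf_A\epsilon_p(A,\rho).
\]
The infimum is over all randomized classifiers, including those that know $\mathcal F_1$, $\mathcal F_2$ and $\rho$.

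The standard tool in this setting is the bias-adjusted Euclidean distance rule of Chan and Hall \cite{CH} and Aoshima and Yata \cite{AY}; see \cite{AY2} for an extension to spiked covariances. Ahmad and Pavlenko \cite{AP} express it through $U$-statistics, study it under non-normality, and report good results with five to seven observations per class. They appeal to the minimum variance property of $U$-statistics for its efficiency. That property concerns unbiased estimation, and leaves open whether another classifier errs less often.

Hall and Pham \cite{HP} show that centroid rules attain the minimax order of separation. Ingster, Pouet and Tsybakov \cite{IPT} find classification boundaries for sparse differences in independent noise. Rules based on medians \cite{HTX} or generalized distances \cite{RSDG} can do better than Euclidean rules for particular non-normal laws. We know of no result giving the limiting minimax error for a general noise law at fixed sample sizes, even with independent coordinates. The difficulty is that none of the $2p$ means can be estimated consistently, so the classical theory of adaptation \cite{Bickel,Stone} cannot be applied coordinate by coordinate.

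We find this limit for stationary mixing noise, with no smoothness condition. For equal sample sizes we show that it is attained without knowledge of the marginal distribution, the dependence or the separation. The constant is defined by a variance minimization in the spirit of Barankin \cite{Bar}. The use of convex duality to match a test with least favorable priors follows \cite{GJN,IS,PW}. The main new step is to take those priors infinitely divisible and to interpolate between them. This gives the exact constant without expanding a likelihood.

Sec.~\ref{sec:two} introduces a class of classifiers and their limit distribution, and Sec.~\ref{sec:minimax} gives the minimax error. The adaptive classifier is constructed in Sec.~\ref{sec:adapt}, and the $U$-classifier is compared with it in Sec.~\ref{sec:eff}. The proofs are collected in the appendix.

\section{The two-sample problem}\label{sec:two}

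\subsection{Construction and motivation of kernel classifiers}

Let $\X$ be the matrix whose $N=n_1+n_2+1$ rows are ${\bf x}_0'$ and the ${\bf x}_{ik}'$. Its columns are $X_j\in\R^N$, and $\Z$, $Z_j$ denote the corresponding noise. Let $v_i\in\{0,1\}^N$ indicate the row of ${\bf x}_0$ and the rows of sample $i$. If ${\bf x}_0\in\pi_i$, then
\[
\X={\bf 1}\mu_{3-i}'+v_i\delta'+\Z,\qquad \delta=\mu_i-\mu_{3-i}.
\]
A \emph{kernel} is a function $h$ of columns $1,\ldots,L$, for some $L$, that is unchanged when any multiple of ${\bf 1}$ is added to any column. We write $h_j$ for the same function of columns $j,\ldots,j+L-1$.

For one column with entries $x_0,x_{ik}$, let $\bar x_i$ and $s_i^2$ be the sample means and unbiased variances, let $d=\bar x_1-\bar x_2$, and let $U_i$ be the average of $x_{ik}x_{il}$ over $k\ne l$. The $U$-classifier of \cite{AP} uses the sign of the sum, over columns, of
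\begin{equation}\label{eq:hU}
h_U=x_0(\bar x_1-\bar x_2)-(U_1-U_2)/2=(k_1-k_2)/2 .
\end{equation}
Here $k_1$ is the average of $(x_0-x_{2l})(x_{1k}-x_{2m})$ over all $k$ and $l\ne m$, and $k_2$ is defined with the samples interchanged. Note that $k_i(tv_i)=t^2$ and $k_i(tv_{3-i})=0$.

The sum of the $h_U$ has mean exactly $\pm\|\delta\|^2/2$ under every centered noise law. For classification, an inequality under the actual law is enough. We use this freedom by adding bounded terms. For $u=(u_1,\ldots,u_L)$ with $u_l\in\R^N$ and $u_l'{\bf 1}=0$, define the character
\[
\chi_u=\exp\Big(\ii\sum_{l=1}^Lu_l'X_l\Big),\qquad\text{and put}\quad t_i(u)=(u_1'v_i,\ldots,u_L'v_i).
\]
Let $\mathcal T$ be the space of real-valued finite linear combinations of characters, with $L$ arbitrary, and let
\[
\mathcal H=\mathcal T\oplus\mathrm{span}(k_1,k_2).
\]
Put $T_h=\sum_jh_j(\X)$. The polynomial part of $h$ is summed over all $p$ columns, and the trigonometric part over the translates that fit into these columns.

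\subsection{Asymptotic distribution of kernel classifiers}

\begin{assn}\label{a:stat}
The vector ${\bf z}_{ik}$ consists of $p$ consecutive terms of a strictly stationary sequence $(z_j)_{j\in\mathbb Z}$ with mean zero and positive variance. The law $\mathcal F_i$ of this sequence does not depend on $p$.
\end{assn}
\begin{assn}\label{a:mix}
For some $r\ge2$, $\E|z_1|^r<\infty$ under both laws and $\sum_m\alpha(m)^{1-2/r}<\infty$. Here $\alpha(m)$ is the larger of the two strong mixing coefficients, and $0^0=0$.
\end{assn}

For $r=2$ this means finite variance and finite-range dependence. For $r>2$ it includes causal ARMA sequences whose iid innovations have a density and $r$ moments \cite{Mok}. The model of \cite{AP}, with a common known matrix $\Lambda$ applied to iid variables, is covered after multiplying the data by $\Lambda^{-1}$. The separation is then the Mahalanobis distance.

Suppose that $\mathcal F_1=\mathcal F_2$, and extend $\Z$ to all columns $j\in\mathbb Z$. For kernels $g,h$ and a finitely supported sequence $\delta$, define
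\[
\langle g,h\rangle=\sum_{j\in\mathbb Z}\Cov\{g(\Z),h_j(\Z)\},\qquad
m_i(h,\delta)=\sum_{j\in\mathbb Z}\E\{h_j(\Z+v_i\delta')-h_j(\Z)\},
\]
and $\sigma^2(h)=\langle h,h\rangle$.

\begin{lem}\label{lem:clt}
Let Assumptions \ref{a:stat} and \ref{a:mix} hold with $\mathcal F_1=\mathcal F_2$. Let $h$ be the sum of an element of $\mathcal T$ and a one-column polynomial kernel of degree at most two that lies in $L^r$. In particular, $h$ may be any element of $\mathcal H$. If ${\bf x}_0\in\pi_i$, then
\[
T_h(\X)=T_h(\Z)+m_i(h,\delta)+R,\qquad \E R^2\le C_h(1+\|\delta\|^2),
\]
and $\{T_h(\Z)-p\,\E h(\Z)\}/\sqrt p\xrightarrow{\mathcal D}N(0,\sigma^2(h))$.
\end{lem}

The mean of a character can be written explicitly. Put $G(u)=\E\chi_u(\Z)$ and $(t*\delta)_j=\sum_lt_l\delta_{j+l-1}$. For $\delta\neq0$ let
\[
\psi_\delta(t)=\|\delta\|^{-2}\sum_j\big\{e^{\ii(t*\delta)_j}-1-\ii(t*\delta)_j\big\}.
\]
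Then, with $t=t_i(u)$,
\begin{equation}\label{eq:mean}
m_i(\chi_u,\delta)=G(u)\Big\{\ii\sum_lt_l\sum_j\delta_j+\|\delta\|^2\psi_\delta(t)\Big\}.
\end{equation}

\section{The minimax misclassification probability}\label{sec:minimax}

For $\mathcal F_1=\mathcal F_2$, the mean shifts that a kernel guarantees per unit of squared distance are
\[
a_1(h)=\inf_{\delta\ne0}\frac{m_1(h,\delta)}{\|\delta\|^2},\qquad
a_2(h)=\inf_{\delta\ne0}\frac{-m_2(h,\delta)}{\|\delta\|^2}.
\]
Call $h$ \emph{feasible} if $a_1(h)\ge0$, $a_2(h)\ge0$ and $a_1(h)+a_2(h)\ge1$. The feasible kernels form a convex set. Define
\begin{equation}\label{eq:V}
V=\inf\{\sigma^2(h):\ h\in\mathcal H\text{ feasible}\}.
\end{equation}
For $\mathcal F_1\ne\mathcal F_2$, put $V=0$.

\begin{thm}\label{thm:minimax}
Let $n_1,n_2\ge2$ be fixed. Under Assumptions \ref{a:stat} and \ref{a:mix}, for every $\rho>0$,
\begin{equation}\label{eq:limit}
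\lim_{p\to\infty}\epsilon_p^*(\rho)=\Phi\Big(-\frac{\rho}{2\sqrt V}\Big),
\end{equation}
where the right side is zero if $V=0$.
\end{thm}

For a common law, no classifier can therefore improve asymptotically on sums of local kernels. The kernel $h_U$ is feasible. If $\gamma$ is the autocovariance function and $\tau=\sum_{m\in\mathbb Z}\gamma(m)^2$, its variance is
\begin{equation}\label{eq:VU}
V_U=\sigma^2(h_U)=\tau\sum_{i=1}^2\Big\{\frac1{n_i}+\frac1{2n_i(n_i-1)}\Big\},
\end{equation}
in agreement with Lemma 1 of \cite{AP}. By Lemma \ref{lem:clt}, the $U$-classifier has limiting error $\Phi(-\rho/(2\sqrt{V_U}))$. We call $V/V_U$ its efficiency.

The constraints in (\ref{eq:V}) involve shifts of every size, and small shifts need not be the hardest. For example, let the noise be iid on the integers with $\mathrm P(z_1=k)\propto2^{-|k|}$. A small shift is then visible at once, and the Fisher information for location is infinite. A shift of one coordinate by exactly 1, however, has a bounded likelihood ratio. For this shift $m_1(h,\delta)-m_2(h,\delta)=\langle h,w\rangle$ with a fixed bounded function $w$, so that $V>0$.

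\section{An adaptive classifier}\label{sec:adapt}

The rule behind Theorem \ref{thm:minimax} depends on the noise law and on $\rho$. We now remove this dependence when $n_1=n_2$. Let $h^\dagger$ be $h$ with the two samples interchanged, and call $h$ \emph{odd} if $h^\dagger=-h$. Under any common noise law, an odd kernel has $\E h(\Z)=0$ and $m_2=-m_1$, so its threshold is zero.

For $t\in\R^L$, let $h^t\in\mathcal T$ be obtained from the first expression in (\ref{eq:hU}) by replacing the product of each pair of observations $x,y$ with $\cos\{\sum_lt_l(x_l-y_l)\}$. Put $K=\lceil\log\log p\rceil$ and $\mathbb G=K^{-1}\mathbb Z\cap[-K,K]$. Let $\mathcal G_p$ be the set of kernels $f-f^\dagger$, where $f$ is the real part of a combination of at most $K$ characters of $K$ columns. The entries of the frequencies $u$, and the real and imaginary parts of the coefficients, are restricted to $\mathbb G$.

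For an odd $g=\sum_uc_u\chi_u\in\mathcal T$, define
\[
b(g)=\ii\sum_uc_uG(u)\sum_lt_{1l}(u),\qquad
a(g)=\frac12+\inf_{\delta\ne0}\sum_uc_uG(u)\psi_\delta(t_1(u)).
\]
By (\ref{eq:mean}), the kernel $h_U+g-b(g)d$ has $a_1=a_2=a(g)$.

These quantities are estimated from the first $p_0=\lfloor p^{0.9}\rfloor$ columns, called the pilot. Center each row of the pilot at its own average, and let $\widehat G(u)$ be the average of the translates of $\chi_u$ over the centered pilot. Substituting $\widehat G$ for $G$ gives $\widehat a$ and $\widehat b$. With $w=K^2h^{1/K}+g$, put
\[
\widehat\sigma^2(g)=\Big|\frac1{p_0}\sum_{|j-l|\le p^{0.05}}w_j(\X)w_l(\X)\Big|,
\]
where the sum is over translates within the pilot. The classifier $\widehat A$ uses the first of the following steps that applies. A positive sign means assignment to $\pi_1$.
\begin{enumerate}
\item If $T_{k_1}+T_{k_2}>p^{0.6}$, use the sign of $T_{h_U}$.
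\item If $\max_{t\in\mathbb G^K}|T_{h^t}|>p^{0.8}$, use the sign of a maximizing $T_{h^t}$.
\item Let $\widehat g$ minimize $\widehat\sigma(g)/\widehat a(g)$ over the $g\in\mathcal G_p$ with $\widehat a(g)\ge1/4$ and $|\widehat b(g)|\le K^{-1/2}$. The kernel $g=0$ always qualifies. Use the sign of
\[
T_{h_U}+T_{\widehat g}-\widehat b(\widehat g)\,T_d .
\]
\end{enumerate}
Step 1 deals with distant means. Step 2 deals with different noise laws, in the manner of generalized distance rules \cite{RSDG}. Step 3 is the $U$-classifier with a learned correction.

\begin{thm}\label{thm:adapt}
(a) Let $n_1=n_2\ge2$. For every pair $\mathcal F_1,\mathcal F_2$ satisfying Assumptions \ref{a:stat} and \ref{a:mix} and every $\rho>0$, $\epsilon_p(\widehat A,\rho)$ converges to the limit (\ref{eq:limit}).

(b) Let $n_1\ne n_2$. Even if the noise is known to be iid standard normal, no sequence of classifiers attains the limit (\ref{eq:limit}) for two different values of $\rho$.
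\end{thm}

With equal sizes, two observations per class are thus enough to do as well, in the minimax sense, as a statistician who knows the entire law of the noise.

\section{Efficiency of the $U$-classifier}\label{sec:eff}

In this section $n_1=n_2=n\ge2$, $\mathcal F_1=\mathcal F_2$, and Assumptions \ref{a:stat} and \ref{a:mix} hold. Consider the Euclidean rules with kernels
\[
q^\lambda=h_U-\lambda(s_1^2-s_2^2)/(2n),\qquad\lambda\in\R.
\]
The $U$-classifier has $\lambda=0$ and the centroid rule has $\lambda=1$.

\begin{thm}\label{thm:char}
For $\lambda\ne0$, assume also that $\E|z_1|^{2r}<\infty$. The rule based on the sign of $T_{q^\lambda}$ attains the limit (\ref{eq:limit}) if and only if the noise is a Gaussian sequence and $\lambda=1$. For Gaussian noise, $V=\tau(2n+1)/n^2$.
\end{thm}

Every departure from normality in this class, marginal or joint, can therefore be exploited. The theorem is a counterpart, for classification, of the characterization of normality by optimality of the sample mean \cite{KLR}. Under normality the loss of the $U$-classifier is small. The next result shows that it can otherwise be large. Let $I\in(0,\infty]$ be the Fisher information for location of $z_1$.

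\begin{thm}\label{thm:fisher}
Let the $z_j$ be iid with $\E z_1^4<\infty$. Then $V\ge2/(nI^2)$ for every $n$, and $nV\to2/I^2$ as $n\to\infty$. Hence $V/V_U\to\{\gamma(0)I\}^{-2}$.
\end{thm}

This is the square of the efficiency of the sample mean. In the iterated limit, the $U$-classifier needs four times as many observations as $\widehat A$ for Laplace noise, and its efficiency tends to zero for uniform or centered exponential noise. The product of scores used for the lower bound is familiar from locally optimal detection of random signals \cite{Kas}.

\section{Discussion and conclusions}

The limiting minimax error at fixed sample sizes has been determined for stationary noise under Assumption \ref{a:mix}. A classifier attaining it for all such laws and all separations exists exactly when the sample sizes are equal.

The results concern the larger of the two error probabilities, and the convergence is uniform in the means but not in the noise law. Stationarity is what allows many coordinates to stand in for many observations. Unknown unstructured covariances are not covered, nor are non-ergodic laws such as the multivariate $t$. The classifier $\widehat A$ is designed to prove attainability, and we make no claim about its computational cost or its accuracy at a given $p$. The exact constant for more than two populations is left open.

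\appendix

\section{Moments of Kernels}\label{app:mom}

The rows of $\Z$ are independent, so its column sequence has mixing coefficients at most $N\alpha(m)$ \cite[Theorem 5.1]{Bra}. If $Y,Y'$ depend on two intervals of columns at distance $m$, and $1/a+1/b\le1$, Davydov's inequality \cite{Dav} gives
\begin{equation}\label{eq:dav}
|\Cov(Y,Y')|\le C\alpha(m)^{1-1/a-1/b}\|Y\|_{L^a}\|Y'\|_{L^b}.
\end{equation}
Thus $\langle\cdot,\cdot\rangle$ is a positive semidefinite form on the $L^r$ functions of finitely many columns. We identify functions at distance zero and complete this space to a Hilbert space. For a fixed set of columns, convergence in $L^r$ implies convergence in $\sigma$. Sums of translates of such functions satisfy the central limit theorem with variance $\sigma^2$ \cite[Theorems 18.5.2 and 18.5.3]{IL}, and do so jointly by the Cram\'er--Wold device. Since $\alpha$ is non-increasing, Assumption \ref{a:mix} also gives
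\begin{equation}\label{eq:poly}
\alpha(m)\le\alpha(m)^{1-1/r}=O(m^{-1-c})\quad\text{for some }c>0.
\end{equation}

Each $k_i$ is an average of products of two independent centered factors, so it is centered and in $L^r$. The second form in (\ref{eq:hU}) also holds for $h^t$, with each observation $x$ replaced by $e^{\ii t'x}$ and each product $ab$ by $\mathrm{Re}(a\bar b)$. By dominated convergence,
\begin{equation}\label{eq:trig}
B^2h^{1/B}\to h_U\quad\text{in }L^r\text{ as }B\to\infty.
\end{equation}
Let $\phi_i$ be the characteristic function of $\mathcal F_i$. If ${\bf x}_0\in\pi_i$, independence gives
\begin{equation}\label{eq:ht}
\E h_j^t(\X)=\tfrac12(-1)^{i-1}\big|e^{\ii(t*\delta)_j}\phi_i(t)-\phi_{3-i}(t)\big|^2 .
\end{equation}
Young's inequality $\|t*\delta\|\le\|t\|_1\|\delta\|$ yields
\begin{equation}\label{eq:psi}
|\psi_\delta(t)|\le\tfrac12\|t\|_1^2,\qquad
|\psi_\delta(t)-\psi_\delta(\tilde t)|\le\|t-\tilde t\|_1\max(\|t\|_1,\|\tilde t\|_1).
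\end{equation}

\section{Main Proofs}

\subsection{Proof of Lemma \ref{lem:clt}}

By the invariance of kernels we may take $\X=\Z+v_i\delta'$. The increment of the polynomial part at column $j$ is its mean plus $\delta_j$ times a fixed linear form in $Z_j$. The increment of the $j$th trigonometric term is at most $C\sum_{l=1}^L|\delta_{j+l-1}|$ in absolute value. By (\ref{eq:dav}) and Young's inequality, the sum of all increments has variance at most $C\|\delta\|^2$. Its mean differs from $m_i(h,\delta)$ by at most $2L$ bounded terms. The normal limit is in Appendix \ref{app:mom}.

The argument shows that $C_h$ is bounded by a polynomial in $L$, the coefficients of the polynomial part, and the supremum and Lipschitz constant of the trigonometric part. \qed

\subsection{A duality lemma}

\begin{lem}\label{lem:dual}
Let $\mathcal F_1=\mathcal F_2$ and $V>0$. There are $S$ in the closure of $\mathcal H$, numbers $c_1,c_2\ge1$, and functions $\Psi_1,\Psi_2$ on $\bigcup_L\R^L$ with $\Psi_i(0)=0$, such that $\sigma(S)\le V^{-1/2}$ and
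\begin{equation}\label{eq:dual}
\langle k_1,S\rangle=c_1,\quad\langle k_2,S\rangle=-c_2,\quad
\langle\chi_u,S\rangle=G(u)\{\Psi_1(t_1(u))-\Psi_2(t_2(u))\}.
\end{equation}
For every $p$ and $0\le s\le1$, $\exp(s\Psi_i)$ restricted to $\R^p$ is the characteristic function of a vector $\xi$ with $\E\|\xi\|^2\le Csp$.
\end{lem}

\begin{proof}
Vectors of different lengths are identified by padding with zeros. Let $\mathcal K$ be the closed convex hull of the $\psi_\delta$ under pointwise convergence. It is compact by (\ref{eq:psi}) and Tychonoff's theorem.

On $\R^p$, $\exp(s\psi_\delta)$ is the characteristic function of a centered compound Poisson vector. Products and pointwise limits preserve positive definiteness, so $\exp(s\psi)$ is positive definite for all $\psi\in\mathcal K$ and $s\ge0$. Also $|1-e^{s\psi(t)}|\le s\|t\|_1^2/2$. By Bochner's theorem and Fatou's lemma, $\exp(s\psi)$ is the characteristic function of a vector whose coordinates have second moments at most $s$.

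Define real linear functionals on $\mathcal H$ by
\[
\ell_{i,\psi}(\chi_u)=G(u)\psi(t_i(u)),\quad \ell_{i,\psi}(k_i)=1,\quad\ell_{i,\psi}(k_{3-i})=0,
\]
\[
b_i(\chi_u)=\ii G(u)\sum_lt_{il}(u),\qquad b_i(k_1)=b_i(k_2)=0.
\]
On $\mathcal H_0=\ker b_1\cap\ker b_2$, Eqn.~(\ref{eq:mean}) gives $m_i(h,\delta)=\|\delta\|^2\ell_{i,\psi_\delta}(h)$. So $a_i=a_i(h)$ is finite there.

Put $\kappa=V^{-1/2}$ and $M=\max\{1,\kappa\sigma(k_1),\kappa\sigma(k_2)\}$. For $h\in\mathcal H_0$, the kernel $h+a_1^-k_1-a_2^-k_2$ has guaranteed shifts $a_1^+$ and $a_2^+$. By (\ref{eq:V}) and homogeneity,
\begin{equation}\label{eq:weak}
\sum_{i=1}^2(a_i^+-Ma_i^-)\le\kappa\sigma(h).
\end{equation}
The left side is the minimum of $\ell(h)$ over the compact convex set
\[
\mathcal L=\{c_1\ell_{1,\psi_1}-c_2\ell_{2,\psi_2}:\ \psi_i\in\mathcal K,\ 1\le c_i\le M\}.
\]
The function $\ell(h)-\kappa\sigma(h)$ is concave in $h$, and affine and continuous in $\ell$. The minimax theorem \cite{Fan} therefore allows $\sup_h$ and $\min_\ell$ to be interchanged. By (\ref{eq:weak}), one $\ell\in\mathcal L$ satisfies $\ell\le\kappa\sigma$ on all of $\mathcal H_0$.

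Extend $\ell|_{\mathcal H_0}$ to $\mathcal H$ with the same bound, by the Hahn--Banach theorem, and represent the extension as $\langle\cdot,S\rangle$. It agrees with $\ell$ on $\ker b_1\cap\ker b_2$, so it equals $\ell+\beta_1b_1-\beta_2b_2$ for real $\beta_1,\beta_2$. Take $\Psi_i(t)=c_i\psi_i(t)+\ii\beta_i\sum_lt_l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{Different noise laws.} Steps 1 and 2 of Sec.~\ref{sec:adapt} make sense for any $n_1,n_2\ge2$. We analyze them for any pair of laws, along an arbitrary sequence of means.

If ${\bf x}_0\in\pi_i$, then $T_{k_i}$ has mean $\|\delta\|^2$ and $T_{k_{3-i}}$ has mean zero. Both have variance $O(p+\|\delta\|^2)$, as in the proof of Lemma \ref{lem:clt}. With probability tending to one, Step 1 thus does not apply if $\|\delta\|^2<p^{0.6}/2$, its sign is correct otherwise, and it does apply if $\|\delta\|^2>2p^{0.6}$. From now on we may assume
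\begin{equation}\label{eq:small}
\|\delta\|^2\le2p^{0.6}.
\end{equation}
There are $p^{o(1)}$ statistics in Step 2, each with variance $O(Kp)$. By (\ref{eq:ht}), none has a mean of the wrong sign. So the probability that Step 2 applies and errs tends to zero.

If $\mathcal F_1\ne\mathcal F_2$, choose $t$ with $\phi_1(t)\ne\phi_2(t)$. By (\ref{eq:ht}) and (\ref{eq:small}), the statistic at the nearest grid point has a mean of order $p$. Step 2 then applies with probability tending to one, which proves the theorem in this case.

\paragraph{Upper bound.} Let $\mathcal F_1=\mathcal F_2$ and let $h$ be feasible. After adding a small multiple of $h_U$, we have $a_1,a_2>0$. Assign ${\bf x}_0$ to $\pi_1$ if
\[
T_h-p\,\E h(\Z)>(a_1-a_2)\rho\sqrt p/2 .
\]
In Lemma \ref{lem:clt}, $R=o_P(\|\delta\|^2)$ uniformly over $\|\delta\|^2\ge\rho\sqrt p$. Both errors are therefore at most $\Phi(-\rho/(2\sigma(h)))+o(1)$. Taking the infimum over $h$ gives the upper bound.

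\paragraph{Lower bound: an interpolation.} We may assume $V>0$. Fix $\rho'>\rho$ and put $\varepsilon=\rho'/\sqrt p$. For $0\le\theta\le1$, let $\xi_1^\theta,\xi_2^\theta\in\R^p$ be independent of each other and of $\Z$, with characteristic functions $\exp(\varepsilon\theta\Psi_1)$ and $\exp(\varepsilon(1-\theta)\Psi_2)$. Put
\[
\Xi_\theta=v_1(\xi_1^\theta)'+v_2(\xi_2^\theta)',\qquad \X_\theta=\Z+\Xi_\theta .
\]
At $\theta=1$ this is our model with ${\bf x}_0\in\pi_1$ and a random $\delta$. At $\theta=0$ it is the model with ${\bf x}_0\in\pi_2$.

Let $g\in\mathcal T$ depend on the first $p$ columns, with $|g|\le1$. Then $g^\theta(\cdot)=\E g(\cdot+\Xi_\theta)$ has the same properties. Applying (\ref{eq:dual}) to each character gives
\begin{equation}\label{eq:der}
\frac{\mathrm d}{\mathrm d\theta}\E g(\X_\theta)=\varepsilon\langle g^\theta,S\rangle .
\end{equation}
Given $\eta>0$, choose $f\in\mathcal H$ with $\sigma(f-S)\le\eta$, and let $W=p^{-1/2}\sum_{j=1}^p\{f_j(\Z)-\E f(\Z)\}$. By (\ref{eq:dav}),
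\[
\sigma^2(g^\theta)\le2p+C,\qquad\big|\langle g^\theta,f\rangle-\sqrt p\,\E\{g^\theta(\Z)W\}\big|\le C_f .
\]
Insert these bounds in (\ref{eq:der}). For all large $p$, all such $g$, and $\theta_0<\theta_1$, we obtain
\begin{equation}\label{eq:key}
\Big|\E g(\X_{\theta_1})-\E g(\X_{\theta_0})-\rho'\int_{\theta_0}^{\theta_1}\E\{g(\X_\theta)W\}\,\mathrm d\theta\Big|\le2\rho'\eta(\theta_1-\theta_0).
\end{equation}

Kernels of $p$ columns are functions on the Euclidean space $({\bf 1}^\perp)^p$. By the theorems of Lusin and Fej\'er, a Borel function on this space bounded by 1 is a limit of trigonometric polynomials bounded by 1, in $L^2$ of any finite measure. Apply this to the sum of the laws of $\X_{\theta_0}$, of $\X_{\theta_1}$, and of $\X_\theta$ with $\theta$ uniform. It follows that (\ref{eq:key}) holds for every Borel kernel $g$ of $p$ columns with $|g|\le1$.

\paragraph{Lower bound: the size of the random shifts.} Let $T=T_{k_1}/\sqrt p$. This is a quadratic form, and
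\[
T(\X_\theta)=T(\Z)+T(\Xi_\theta)+R_\theta,\qquad \E R_\theta^2\le C\E\|\Xi_\theta\|^2/p=O(p^{-1/2})
\]
uniformly in $\theta$. The pair $(T(\Z),W)$ is independent of $\Xi_\theta$ and bounded in $L^2$. It is asymptotically normal with mean zero and covariance $\langle k_1,f\rangle$.

Fix $y\in\R$. Put $g=e^{\ii yT}$, $J_p(\theta)=\E e^{\ii yT(\Xi_\theta)}$ and $C_y=\exp(-y^2\sigma^2(k_1)/2)$. Uniformly in $\theta$,
\[
\E g(\X_\theta)=C_yJ_p(\theta)+o(1),\qquad
\E\{g(\X_\theta)W\}=\ii y\langle k_1,f\rangle C_yJ_p(\theta)+o(1).
\]
We have $J_p(0)=1$, since $k_1(tv_2)=0$. Apply (\ref{eq:key}) to the real and imaginary parts of $g$, and let $p\to\infty$ and then $\eta\to0$. This gives
\[
\sup_\theta\Big|J_p(\theta)-1-\ii y\rho'c_1\int_0^\theta J_p\Big|\to0 .
\]
By Gronwall's inequality, $J_p(1)\to e^{\ii y\rho'c_1}$. Hence
\[
\|\xi_1^1\|^2/\sqrt p=T(\Xi_1)\xrightarrow{\mathcal P}\rho'c_1>\rho .
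\]
The same argument with $k_2$, run backwards from $\theta=1$, gives $\|\xi_2^0\|^2/\sqrt p\xrightarrow{\mathcal P}\rho'c_2>\rho$.

\paragraph{Lower bound: conclusion.} Suppose that $\liminf\epsilon_p^*(\rho)<a<1/2$. Along a subsequence, take classifiers with $\limsup\epsilon_p(A,\rho)<a$, and let $A(\X)$ denote the probability of assignment to $\pi_1$.

For $\mu\sim N(0,B{\bf I}_p)$, the function $\widetilde A(\X)=\E_\mu A(\X+{\bf 1}(\mu-{\bf x}_0)')$ is a kernel. For fixed $p$ and $\X$, it differs from $\E_\mu A(\X+{\bf 1}\mu')$ by $o(1)$ as $B\to\infty$. Choose $B$ large for each $p$, and put $\beta(\theta)=\E\widetilde A(\X_\theta)$. Both random shifts satisfy the separation constraint with probability tending to one. So $\beta(0)\le a$ and $\beta(1)\ge1-a$ for large $p$.

We can couple $W$ with $W^*\sim N(0,\sigma^2(f))$ so that $\E|W-W^*|\to0$. By the Neyman--Pearson lemma, a $[0,1]$-valued variable $Y$ with mean $\beta$ has $\E YW^*\le\sigma(f)\Phi'(\Phi^{-1}(\beta))$. Thus (\ref{eq:key}) shows that $\beta$ is Lipschitz, and that almost everywhere
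\[
\beta'\le\rho'\big\{\sigma(f)\Phi'(\Phi^{-1}(\beta))+2\eta+o(1)\big\},
\]
with a uniform $o(1)$. Integrate the derivative of $\Phi^{-1}(\beta)$ over an interval on which $\beta$ passes from $a$ to $1-a$ without leaving $[a,1-a]$. This gives
\[
-2\Phi^{-1}(a)\le\rho'\Big\{V^{-1/2}+\eta+\frac{2\eta+o(1)}{\Phi'(\Phi^{-1}(a))}\Big\}.
\]
Let $p\to\infty$, $\eta\to0$ and $\rho'\downarrow\rho$. Then $a\ge\Phi(-\rho/(2\sqrt V))$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

\paragraph{Part (a).} By the first paragraph of the preceding proof, it remains to bound the error of Step 3 when $\mathcal F_1=\mathcal F_2$ and $\rho\sqrt p\le\|\delta\|^2\le2p^{0.6}$.

\emph{Approximation.} If $h$ is feasible, then $(h-h^\dagger)/2$ is odd, has $a_1=a_2\ge1/2$, and has no larger variance. So take an odd feasible $h=\lambda h_U+g$, $g\in\mathcal T$, with $\sigma^2(h)$ close to $V$. Small shifts force $b(g)=0$, and a single large shift forces $\lambda\ge1$.

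Put $g_B=g+(\lambda-1)B^2h^{1/B}$. Then $b(g_B)=0$, and $\sigma(h_U+g_B)\to\sigma(h)$ by (\ref{eq:trig}). Given any $\delta$, let $\delta^0$ be obtained by setting to zero the entries larger than $\sqrt B$ in absolute value. There are at most $\|\delta\|^2/B$ of these. Boundedness of $g$, feasibility of $h$ and (\ref{eq:ht}) give, uniformly in $\delta$ as $B\to\infty$,
\[
m_1(g,\delta)\ge-\tfrac12(\lambda-1)\|\delta^0\|^2-C\|\delta\|^2/B,\qquad
m_1(B^2h^{1/B},\delta)\ge\{\tfrac12-o(1)\}\|\delta^0\|^2 .
\]
Hence $a(g_B)\ge1/2-o(1)$.

Now fix $B$. Round the coefficients and frequencies of $g_B/2$ to the grid, keeping $u_l'{\bf 1}=0$, and form the corresponding element of $\mathcal G_p$. This changes $b$ by $O(1/K)$. By (\ref{eq:dav}) and (\ref{eq:psi}), it changes $\sigma$ and $a$ by $o(1)$. So for each $\eta>0$ and large $p$, some $g\in\mathcal G_p$ has
\begin{equation}\label{eq:good}
a(g)\ge1/3,\qquad b(g)=O(1/K),\qquad\sigma(h_U+g)/(2a(g))\le\sqrt V+\eta .
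\end{equation}

\emph{Estimation.} We have $|\mathcal G_p|=p^{o(1)}$. The numbers of columns, suprema and Lipschitz constants of its elements are also $p^{o(1)}$. Chebyshev's inequality and a union bound therefore make the following estimates uniform.

Centering replaces the pilot part of $\delta$ by a vector with zero sum and no larger norm. This removes the linear term in (\ref{eq:mean}). It also shifts each row of the noise by $O_P(p_0^{-1/2})$. Thus the errors of $\widehat G$, $\widehat a$ and $\widehat b$ are
\begin{equation}\label{eq:est}
O_P\big(p^{o(1)}\{p_0^{-1/2}+\|\delta\|^2/p_0\}\big)=O_P(p^{-0.3+o(1)}).
\end{equation}
For $\widehat\sigma^2$, write $q=p^{0.05}$ and recall that $w$ is odd, hence centered. Up to factors $p^{o(1)}$, the shift contributes an error $q\|\delta\|/\sqrt{p_0}$, sampling and edge terms contribute $q^{3/2}/\sqrt{p_0}$, and the omitted lags contribute $q^{-c}$ by (\ref{eq:poly}). With (\ref{eq:trig}), this gives $\widehat\sigma(g)=\sigma(h_U+g)+o_P(1)$ uniformly.

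For $a(g)>0$, let $f_g=\{h_U+g-b(g)d\}/(2a(g))$, which is odd and feasible. By (\ref{eq:good}) and the definition of $\widehat g$,
\begin{equation}\label{eq:near}
\sigma^2(f_{\widehat g})\le V+o_P(1).
\end{equation}

\emph{The noise of the selected kernel.} The upper bound in Theorem \ref{thm:minimax} applies to feasible kernels containing a multiple of $d$. By the lower bound, these kernels also have variance at least $V$. Fix an odd feasible $f\in\mathcal H$ with $\sigma^2(f)\le V+\eta^2$. Since $(f+f_g)/2$ is feasible, the parallelogram law gives
\[
\sigma^2(f_g-f)\le2\sigma^2(f_g)+2\sigma^2(f)-4V .
\]
By (\ref{eq:est}) and (\ref{eq:near}), with probability tending to one, $\widehat g$ lies in the non-random set
\[
\mathcal G_p'=\{g\in\mathcal G_p:\ a(g)\ge1/5,\ |b(g)|\le1,\ \sigma(f_g-f)\le2\eta\}.
\]

The terms $j\le2p_0$ of $T_{f_g-f}(\Z)$ sum to $o_P(\sqrt p)$, uniformly on $\mathcal G_p'$. Let $Y_g$ be the sum of the other terms. Then $\E Y_g^2\le p(4\eta^2+o(1))$ uniformly on $\mathcal G_p'$. Indeed, the coefficients of $h_U$ and $d$ are bounded, and all covariances involving a trigonometric term have polynomially small tail sums, by (\ref{eq:dav}) and (\ref{eq:poly}). Since $\widehat g$ depends only on the pilot,
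\[
\mathrm P\big(\widehat g\in\mathcal G_p',\ |Y_{\widehat g}|>\sqrt{\eta p}\big)\le4\eta+o(1)+|\mathcal G_p|N\alpha(p_0)=4\eta+o(1).
\]
Apply the central limit theorem to $f$ and let $\eta\to0$. It follows that $T_{f_{\widehat g}}(\Z)/\sqrt p\xrightarrow{\mathcal D}N(0,V)$.

\emph{The error of Step 3.} We have $T_d=O_P(\sqrt p\,\|\delta\|)$ and $\|\delta\|\ge\sqrt\rho\,p^{1/4}$. By (\ref{eq:est}), replacing $\widehat b$ with $b$ changes the statistic by $o_P(\|\delta\|^2)$. The remainder in Lemma \ref{lem:clt} is $O_P(p^{o(1)}\|\delta\|)$, uniformly on $\mathcal G_p'$. If ${\bf x}_0\in\pi_1$, the statistic divided by $2a(\widehat g)$ is therefore at least
\[
T_{f_{\widehat g}}(\Z)+\{\tfrac12-o_P(1)\}\|\delta\|^2 .
\]
If ${\bf x}_0\in\pi_2$, it is at most $T_{f_{\widehat g}}(\Z)-\{\tfrac12-o_P(1)\}\|\delta\|^2$. The sequence of means was arbitrary, so (a) follows.

\paragraph{Part (b).} Let $w_i$ be the projection of $v_i$ on ${\bf 1}^\perp$. Then $\|w_i\|^2=(n_i+1)n_{3-i}/N$ and $w_1'w_2=-n_1n_2/N$. The kernel $h=(w_1'X_1)^2-(w_2'X_1)^2$ has $a_i=\|w_i\|^4-(w_1'w_2)^2>0$ and $\sigma^2(h)=2(a_1+a_2)$. By the upper bound argument, the limit (\ref{eq:limit}) is at most $\Phi(-\rho\sigma(h)/4)$.

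Take $\delta\sim N(0,\rho(1+p^{-1/4})p^{-1/2}{\bf I}_p)$, which satisfies the separation constraint with probability tending to one. Let $Q_{i,\rho}$ be the law of the columns projected on ${\bf 1}^\perp$ when ${\bf x}_0\in\pi_i$, and let $Q_0$ be their law at $\delta=0$. Expansion of the Gaussian likelihoods shows that these laws are mutually contiguous, and that
\[
\log\frac{\mathrm dQ_{1,\rho}}{\mathrm dQ_{2,\rho}}=\frac\rho2\Big\{Y-\frac{\rho(a_1-a_2)}2\Big\}+o_P(1),\qquad Y=\frac{T_h-p\,\E h(\Z)}{\sqrt p}.
\]
Under $Q_0$, $Y\xrightarrow{\mathcal D}N(0,\sigma^2(h))$. The Bayes error with equal priors thus tends to $\Phi(-\rho\sigma(h)/4)$.

Replace a classifier attaining (\ref{eq:limit}) by the kernel $\widetilde A$ as before. It is asymptotically Bayes, so $\widetilde A-1\{Y>\rho(a_1-a_2)/2\}\to0$ in $Q_0$-probability. When $n_1\ne n_2$ we have $a_1\ne a_2$, and this cannot hold for two values of $\rho$. \qed

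\subsection{Proof of Theorem \ref{thm:char}}

By Lemma \ref{lem:clt}, the limiting error of the rule is $\Phi(-\rho/(2\sigma(q^\lambda)))$. The term $x_0d$ is uncorrelated with the rest of $q^\lambda$, so $\sigma^2(q^\lambda)\ge2\tau/n>0$. We must decide when $\sigma^2(q^\lambda)=V$.

\paragraph{Gaussian noise.} The sample means and variances are independent, which gives
\[
\sigma^2(q^\lambda)=\tau\frac{2n+1}{n^2}+\frac{(1-\lambda)^2\tau}{n^2(n-1)}.
\]
Let $h\in\mathcal H$ be feasible. Write $\partial_{l,v}$ for differentiation of column $l$ in direction $v$, and put
\[
H_{lm}=\E(\partial_{l,v_1}\partial_{m,v_1}-\partial_{l,v_2}\partial_{m,v_2})h(\Z).
\]
Feasibility at shifts tending to zero implies, for any noise law and every $\delta\in\ell^2$,
\begin{equation}\label{eq:hess}
\sum_{l,m}H_{lm}\sum_j\delta_{j+l}\delta_{j+m}\ge2\|\delta\|^2 .
\end{equation}
Now $q^1=\{x_0-(\bar x_1+\bar x_2)/2\}d$. Modulo ${\bf 1}$, the two factors have coefficient vectors $(2n+1)(v_1+v_2)/(2n)$ and $(v_1-v_2)/n$. Gaussian integration by parts, followed by (\ref{eq:hess}) with $\delta=\gamma$, gives
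\[
\langle h,q^1\rangle=\frac{2n+1}{2n^2}\sum_{l,m}H_{lm}\sum_j\gamma(l-j)\gamma(m-j)\ge\sigma^2(q^1).
\]
Hence $V\ge\sigma^2(q^1)$, and Theorem \ref{thm:minimax} gives the reverse inequality.

\paragraph{Necessity of normality.} Suppose that $\sigma^2(q^\lambda)=V$, and take $S$ from Lemma \ref{lem:dual}. Characters of differences within one sample have $t_1=t_2=0$, so they are orthogonal to $S$. If $\lambda\ne0$, each $s_i^2$ is an $L^r$ limit of combinations of such characters. In all cases,
\[
\langle q^\lambda,S\rangle=(c_1+c_2)/2\ge1\ge\sigma(q^\lambda)\sigma(S),
\]
and so $S=q^\lambda/V$. By (\ref{eq:dual}), wherever $G(u)\ne0$, the ratio $\langle\chi_u,q^\lambda\rangle/G(u)$ depends only on the sum of the row frequencies in each sample.

For small $t\in\R^L$, define $w_j(t)=\E(z_je^{\ii t'z})/\phi_1(t)$. This sequence is summable in $j$ by (\ref{eq:dav}). Give ${\bf x}_0$ the frequency $c$, and give the rows of sample 2 the frequencies $(-a-b-c,0,\ldots,0)$. For sample 1, compare $(a,b,0,\ldots,0)$ with $(a+b,0,\ldots,0)$. The kernel $q^\lambda$ is $x_0d$ plus a function of sample 1 plus a function of sample 2. By independence of the rows, equality of the two ratios reads
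\[
\frac1n\sum_jw_j(c)D_j+Q(a,b)=0,\qquad D=w(a)+w(b)-w(a+b),
\]
where $Q$ does not depend on $c$. By stationarity, $c$ may be any sufficiently small vector on any finite set of coordinates.

Taking $c=0$ gives $Q=0$. With $Y=\sum_jD_jz_j$, we then have $\E Ye^{\ii c'z}=0$ for small $c$. Differentiation gives $\E Yz_l=0$ for all $l$, so $Y=0$. Consequently $\sum_j\bar D_jw_j(t)=0$ for $t=a$, $b$ and $a+b$, and therefore $D=0$.

Thus $\nabla\log\phi_1$ is additive and continuous near the origin of $\R^L$, and hence linear there. So $\phi_1$ agrees near the origin with a Gaussian characteristic function. Normal laws are determined by their moments and $L$ is arbitrary, so the sequence is Gaussian. \qed

\subsection{Proof of Theorem \ref{thm:fisher}}

We use the formula $I=\sup\{\E\zeta'(z_1)\}^2/\E\zeta^2(z_1)$, the supremum being over smooth compactly supported $\zeta$. It is finite exactly when $z_1$ has an absolutely continuous density with a square integrable score $\zeta_0$, and then $I=\E\zeta_0^2(z_1)$ \cite[Ch.~4]{Hub}.

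For the lower bound we may assume $I<\infty$. Let $w=\zeta_0(x_0)\sum_k\{\zeta_0(x_{1k})-\zeta_0(x_{2k})\}$, so that $\sigma^2(w)=2nI^2$. On kernels, $\partial_{l,v_1}^2-\partial_{l,v_2}^2$ is differentiation in $x_0$ followed by $\partial_{l,v_1-v_2}$. Integration by parts and (\ref{eq:hess}) with a unit coordinate vector give $\langle h,w\rangle=\sum_lH_{ll}\ge2$ for every feasible $h$. Hence $V\ge2/(nI^2)$.

For the upper bound, choose a smooth $\zeta$, constant outside a compact set, with $\E\zeta(z_1)=0$, $\E\zeta'(z_1)=1$, and $\nu=\E\zeta^2(z_1)$ close to $1/I$. In one column put
\[
M_i=\bar x_i+\frac1n\sum_k\zeta(x_{ik}-\bar x_i),\qquad D=M_1-M_2,\qquad y=x_0-\frac{M_1+M_2}2 .
\]
Under pure noise, Taylor expansion shows that $\sqrt nM_i\xrightarrow{\mathcal D}N(0,\nu)$. The Lipschitz property of $\zeta$ shows that $\sqrt nM_i$ is bounded in $L^4$.

Let $\omega(x)=\eta\omega_1(x/\eta)$, where $\omega_1$ is smooth, odd, supported in $[-1,1]$ and equal to $x$ near zero. Consider the odd kernel
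\[
h=Dy+\omega(D)\{\zeta(y)-y\}-b_nD .
\]
A shift $tv_1$ adds $t$ to $D$ and $t/2$ to $y$. Put $B(s)=\E\zeta(z_1+s)-s$, so that $B(0)=B'(0)=0$ and $B''$ is bounded. The mean of $h$ after the shift is
\[
m(t)=\E(D+t)(y+t/2)+\E\,\omega(D+t)B\big((D+t)/2-M_1\big)-b_nt .
\]
We have $m(0)=0$. Choose $b_n$ so that $m'(0)=0$; then $b_n\to0$. The second integrand vanishes unless $|D+t|\le\eta$. Therefore
\[
\sup_t|m''(t)-1|\le C\,\E(\eta+|M_1|)^2/\eta\le2C\eta
\]
for large $n$, with $C$ independent of $\eta$ and $n$. Hence $h/(1-2C\eta)$ is feasible.

The derivative of $h(Z_1+tv_1)-t^2/2$ in $t$ is bounded by a constant times $1+|y|+|D|$. So the increment of $h$ has variance $O(t^2)$. The columns are independent, and the conclusions of Lemma \ref{lem:clt} follow for $h$. Theorem \ref{thm:minimax} now gives $V\le\E h^2/(1-2C\eta)^2$.

Finally, $\sqrt nh=\sqrt nD\zeta(x_0)+o_P(1)$ under pure noise. Also $nh^2\le C'nD^2(1+x_0^2+M_1^2+M_2^2)$, which is uniformly integrable. So $n\E h^2\to2\nu^2$. Let $\eta\to0$ and then $\nu\to1/I$. The last assertion follows from (\ref{eq:VU}) with $\tau=\gamma(0)^2$. \qed

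\end{document}
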